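# Formation Control with Uncalibrated Sensors Using Reflection Constraints Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies formation control when each range sensor has an unknown increasing distortion and directions are known only up to a small error. The only constraints used place an agent on, or on a given side of, the mirror that exchanges two other agents. We show that a shape can be held exactly and at rest only if its mirror relations determine it locally. If they determine it to first order, a memoryless law that exchanges one bit per constraint holds it locally. In particular, a regular convex polytope can be held if and only if its two-dimensional faces are odd polygons. The main result concerns targets with no symmetry: $n$ independent points from a bounded, continuous, positive density on a bounded connected open subset of $\mathbb R^d$, $d\ge2$. For each $\beta\in(0,1)$, with probability tending to one, the same law with $O(n^\beta)$ constraints per agent converges to within $O(n^{\beta-2})$ of the target, up to similarity. The admissible initial error of each agent and the admissible direction error are constants independent of $n$. Such a target also lies within $O(n^{\beta-2})$ of a shape that can be held exactly. The exponent $2$ is optimal in both statements, in the first among controllers that hold the formation at rest.

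## 1. Introduction

Formation control asks a team of agents to take up a prescribed shape using measurements between neighbors. The standard schemes regulate distances (Krick et al., 2009) or bearings (Zhao and Zelazo, 2019) to stored values, so their accuracy depends on the calibration of the sensors. Small disagreements between range sensors distort the shape and set it in motion (Mou et al., 2016). Estimators can stop this motion, but the formation then settles at the shape perceived by the biased sensors (García de Marina, 2026). Ratios of distances (Cao et al., 2020) remove an unknown gain, but not a nonlinear distortion.

A second line of research replaces stored values by symmetries (Zelazo et al., 2025; Martinez and Zelazo, 2025a). Martinez and Zelazo (2025b) ask whether reflections alone can produce a unique shape. They obtain dihedral formations on a cycle with $n-1$ links by anchoring one agent to its mirror. Their mirrors are fixed in a global frame, and their law uses exact absolute positions.

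We keep their anchoring constraint, but take as the mirror the perpendicular bisector of two other agents. An agent lies on this mirror exactly when its two range readings agree, whatever the distortion of its sensor. This raises the question of which formations reflections can hold when no calibrated measurement is available. We give three answers.

1. **Exact shapes (Theorems 1 and 2).** If any controller holds a shape exactly and at rest, then the mirror relations of the shape determine it locally. If they do so to first order, a distributed one-bit law reaches it in finite time, for initial errors and direction errors below a bound that depends on the shape. Among regular convex polytopes, exactly the even polygons and the cubes cannot be held.

2. **Shapes without symmetry (Theorem 3).** Let the target consist of $n$ independent points from a fixed density as in the abstract. With high probability, the same law brings every agent to within $O(n^{\beta-2})$ of its place, up to similarity. Each agent may start a fixed small distance from its place, and every direction reading may be wrong by a fixed small amount. Thus sensors of fixed, poor quality yield a precision close to $n^{-2}$.

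3. **Optimality (Theorem 4).** With high probability, the nearest exactly holdable shape is at distance $n^{-2+o(1)}$ from such a target. No controller that holds the formation at rest improves the exponent $2$, even if it is centralized and has memory.

Recovering points from comparisons of distances is the subject of ordinal embedding (Kruskal, 1964; Kleindessner and von Luxburg, 2014; Arias-Castro, 2017), which is a static problem. Ellenberg and Jain (2019) observed that some point of a random configuration can move by about $n^{-2}$ without changing any comparison, and their experiments suggest that this is the true scale. Our lower bound uses their observation. The control law is a continuous-time form of the relaxation method for inequalities (Motzkin and Schoenberg, 1954). The passage from one-sided to two-sided constraints adapts the self-stress argument for tensegrities (Roth and Whiteley, 1981). An earlier problem in the same spirit is that of configurations in equilibrium under every force law (Leech, 1957).

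**Notations.** The agents form the set $\mathcal V=\{1,\dots,n\}$, and $d\ge2$. A configuration is $p=(p_1,\dots,p_n)$ with $p_i\in\mathbb R^d$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|p\|_\infty=\max_i\|p_i\|$, and $a_+=\max(a,0)$. A similarity is a map $y\mapsto\lambda Ry+c$ with $\lambda>0$ and $R\in SO(d)$, and $\mathcal S(x)$ is the set of configurations similar to $x$. An infinitesimal similarity is a map $\xi(y)=\alpha y+Ny+c$ with $N$ skew-symmetric. The vectors $\xi(x)=(\xi(x_i))_i$ form the space $\mathcal T(x)$. The error of $p$ relative to the target $x$ is
$$\operatorname{err}(p)=\inf_{q\in\mathcal S(p)}\|q-x\|_\infty .$$
The letters $c,C$ denote positive constants that may change from line to line, and "whp" means with probability tending to one as $n\to\infty$.

## 2. Preliminaries

### 2.1 Reflections in frameworks

Targets have distinct points that affinely span $\mathbb R^d$, so $\dim\mathcal T(x)=d(d+1)/2+1$. A *triple* is an ordered triple $e=(i,j,k)$ of distinct agents, and $i$ is its *observer*. Put
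$$f_e(p)=\|p_k-p_i\|-\|p_j-p_i\|,\qquad g_{ij}(p)=\frac{p_j-p_i}{\|p_j-p_i\|}.$$
The sign of $f_e$ tells on which side of the mirror exchanging $p_j$ and $p_k$ the observer lies. The nonzero blocks of the gradient are
$$\nabla_if_e=g_{ij}-g_{ik},\qquad \nabla_jf_e=g_{ji},\qquad \nabla_kf_e=-g_{ki}.\tag{1}$$
For an infinitesimal similarity $\xi$ with scaling rate $\alpha$,
$$\langle\nabla f_e(p),\xi(p)\rangle=\alpha f_e(p).\tag{2}$$

**Definition 1.** A *mirror relation* of $x$ is a triple $e$ with $f_e(x)=0$. The target $x$ is *mirror rigid* if every configuration close to $x$ that satisfies all these relations lies in $\mathcal S(x)$. It is *infinitesimally mirror rigid* if the gradients $\nabla f_e(x)$ of these relations have common kernel $\mathcal T(x)$.

**Example 1.** The mirror relations of a square say that each vertex is equidistant from its two neighbors. Every rhombus satisfies them, so the square is not mirror rigid.

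### 2.2 Two known results

The first is due to Alexandrov for $d=3$ and to Whiteley (1984) in general. Take a convex $d$-polytope in $\mathbb R^d$, $d\ge3$, and triangulate its two-dimensional faces by diagonals. Then every assignment of velocities to the vertices that preserves the lengths of the edges and of these diagonals to first order is an infinitesimal isometry.

The second is Theorem 4.1.1 of Tropp (2015). For fixed $n\times n$ matrices $A_k$ and independent random signs $\varsigma_k$,
$$\mathbb E\Big\|\sum_k\varsigma_kA_k\Big\|\le\Big(2\log(2n)\max\Big\{\Big\|\sum_kA_kA_k^T\Big\|,\Big\|\sum_kA_k^TA_k\Big\|\Big\}\Big)^{1/2}.\tag{3}$$

## 3. Reflection-Based Formation Control

### 3.1 Problem Setup

The agents are integrators, $\dot p_i=u_i$. For each neighbor $j$, agent $i$ receives a range reading $y_{ij}$ and a direction reading $\hat g_{ij}$ with
$$y_{ij}=\varphi_i(t,\|p_j-p_i\|),\qquad\|\hat g_{ij}-g_{ij}(p)\|\le\delta .$$
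Here $\varphi_i(t,\cdot)$ is an unknown strictly increasing function. It may differ between agents and vary in time, as may the direction errors. Such sensors are called *$\delta$-admissible*. They are *perfect* if $\varphi_i$ is the identity and $\hat g_{ij}=g_{ij}$.

A *controller* is any causal rule that produces the inputs from the readings. In the negative results it may be centralized, use all pairs of agents, and have memory. A *rest configuration* of a controller is a configuration that is a constant solution under perfect sensors.

**Definition 2.** The target $x$ can be *held exactly* if there are $\delta>0$, a neighborhood of $x$, and a controller with two properties:

- i) $x$ is a rest configuration;
- ii) for all $\delta$-admissible sensors, every solution starting in the neighborhood converges to a point of $\mathcal S(x)$.

All positive results use one law. Fix a list $\mathcal L$ of triples. For $e=(i,j,k)\in\mathcal L$, the observer sets $s_e=1$ if $y_{ij}>y_{ik}$ and $s_e=0$ if $y_{ij}<y_{ik}$, and sends this bit to $j$ and $k$. Agent $l$ applies
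$$u_l=\sum_{e=(l,j,k)}s_e(\hat g_{lj}-\hat g_{lk})+\sum_{e=(i,l,k)}s_e\hat g_{li}-\sum_{e=(i,j,l)}s_e\hat g_{li},\tag{4}$$
with all sums over $\mathcal L$. When a comparison fails, $i$ and $j$ attract while $i$ and $k$ repel. Each input is a scalar combination of the agent's own direction readings, so no common frame is needed.

By (1), the closed loop is
$$\dot p=\sum_{e\in\mathcal L}s_e\big(\nabla f_e(p)+\Delta_e\big),\qquad s_e=\begin{cases}1,&f_e(p)<0,\\0,&f_e(p)>0,\end{cases}\tag{5}$$
where $\Delta_e$ is supported on the three agents of $e$ and $\|\Delta_e\|_\infty\le2\delta$. The functions $\varphi_i$ do not appear. As for Filippov solutions, $p$ is absolutely continuous, (5) holds almost everywhere, and $s_e$ may take any value in $[0,1]$ when $f_e(p)=0$. Our statements cover every such solution.

### 3.2 Exact Formation Control

**Lemma 1.** *Suppose $f_e(p)$ and $f_e(q)$ have the same sign in $\{-,0,+\}$ for every triple $e$, and $\|g_{ij}(p)-g_{ij}(q)\|\le\delta$ for all $i\ne j$. If $p$ is a rest configuration of a controller, then $q$ is a constant solution for some $\delta$-admissible sensors.*

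*Proof.* For each $i$, the map $\|q_j-q_i\|\mapsto\|p_j-p_i\|$ is well defined and strictly increasing. Extend it to an increasing function $\varphi_i$, and set $\hat g_{ij}=g_{ij}(p)$. The readings at $q$ are then the perfect readings at $p$. ∎

**Theorem 1.** *If $x$ can be held exactly, then it is mirror rigid. If $x$ is infinitesimally mirror rigid, then it can be held exactly by the law (4), with convergence in finite time and at most $2(dn-\dim\mathcal T(x))$ links.*

*Proof.* Let $q$ be close to $x$ and satisfy its mirror relations. The strict comparisons of $x$ persist at $q$, so Lemma 1 makes $q$ a constant solution. Property ii) then forces $q\in\mathcal S(x)$.

For the second claim, choose $dn-\dim\mathcal T(x)$ mirror relations with independent gradients. Let $F$ be the vector of the corresponding functions $f_e$, and let $J$ be its Jacobian. Near $x$, the set $F^{-1}(0)$ is a manifold of dimension $\dim\mathcal T(x)$ that contains $\mathcal S(x)$. The two sets therefore agree near $x$.

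Put each chosen relation in $\mathcal L$ in both orders, $(i,j,k)$ and $(i,k,j)$. Their terms in (4) are opposite, so
$$\dot p=-(J+E)^T\kappa,\qquad\|E\|\le C\delta,$$
where $\kappa_e\in[-1,1]$, and $\kappa_e=\operatorname{sign}F_e$ whenever $F_e\neq0$. Let $V=\sum_e|F_e|$. Since $\dot F_e=0$ almost everywhere on $\{F_e=0\}$, we have almost everywhere
$$\dot V=\kappa^T\dot F=-\kappa^TJ(J+E)^T\kappa\le-c\|\kappa\|^2,$$
provided $p$ is near $x$ and $\delta$ is small.

While $V>0$ we have $\|\kappa\|\ge1$, so $\dot V\le-c$ and $\|\dot p\|\le C\|\kappa\|\le-C\dot V$. Hence the path has length at most $CV(0)$, stays near $x$, and reaches $V=0$ by time $V(0)/c$. From then on $\dot V=0$, so $\kappa=0$ and the agents are at rest. ∎

### 3.3 Regular Polygons and Polytopes

**Theorem 2.** *The vertex set of a regular convex $d$-polytope in $\mathbb R^d$, $d\ge2$, can be held exactly if and only if its two-dimensional faces have an odd number of sides. In particular, the regular $n$-gon can be held exactly if and only if $n$ is odd.*

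*Proof.* By the classification of regular polytopes (Coxeter, 1973), the even case consists of the even polygons and the cubes. Center the polytope at the origin and color its vertices alternately along edges. Two vertices $j,k$ equidistant from a vertex $i$ have the same color and satisfy $\langle x_i,x_j\rangle=\langle x_i,x_k\rangle$. Multiplying one color class by $1+s$ therefore preserves every mirror relation. The centroid stays at the origin, but for small $s\neq0$ the vertices are no longer equidistant from it. So $x$ is not mirror rigid, and Theorem 1 applies.

Now take an odd polygon and a velocity $v$ in the kernel of its mirror relations. The relations $(i,i-1,i+1)$ give all sides the same rate of change. Subtracting a scaling makes this rate zero, which settles $n=3$. For odd $n\ge5$, the relations $(i,i-2,i+2)$ link all chords $\{i-1,i+1\}$ in a single cycle, so these chords also share one rate. Hence all exterior angles change at the same rate. Their sum is constant, so that rate is zero, and $v\in\mathcal T(x)$.

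For $d\ge3$, apply this to each two-dimensional face, noting that first-order changes of distances within a face depend only on the velocity components in its plane. Each face scales uniformly to first order. Faces that share an edge have the same rate, so all faces do. After subtracting a scaling, the theorem of Alexandrov and Whiteley gives $v\in\mathcal T(x)$. In both cases Theorem 1 completes the proof. ∎

The parity has a simple meaning in the terminology of Martinez and Zelazo (2025b). The mirror relations of a regular polygon are its *self reflections*. These generate the dihedral group $\mathcal C_{nv}$ only when $n$ is odd.

**Example 2.** Add an agent at the center of a regular $n$-gon, for any $n\ge3$. The mirror relations give all spokes one rate and all sides one rate. After subtracting a scaling, all central angles share one rate, which must be zero. Thus one central agent makes every regular polygon exactly holdable.

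## 4. Formations Without Symmetry

Let $\Omega\subset\mathbb R^d$ be bounded, connected and open. Let $\mu$ be a probability measure with a bounded, continuous, positive density $\rho$ on $\Omega$. The target consists of $n$ independent points $x_i$ with law $\mu$, and it is known when the list is designed. Almost surely it has no mirror relation, but it has many approximate ones.

Fix $\beta\in(0,1)$ and put
$$m=n^\beta,\qquad\varepsilon=m/n^2,\qquad\nu=\lceil3/\beta\rceil .$$
For $h\ge0$, let $\mathcal L_h$ consist of the triples with
$$\varepsilon\le f_e(x)\le2\varepsilon$$
whose three target points are at mutual distances at least $h$. Write $x_e=(x_i,x_j,x_k)$ and $\ell_e(v)=\langle\nabla f_e(x),v\rangle$. For any three points, $f(a,b,c)$ and $g_{ab}$ have the obvious meaning. In this section, constants may depend on $\Omega,\rho,\beta,h$ and on test functions, but never on $n$.

### 4.1 The List of Constraints

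**Lemma 2.** *Fix $h>0$, a bounded measurable function $\psi$ on $\Omega^3$, and an ordered pair of the three positions in a triple. Let $mA_{ij}$ be the sum of $\psi(x_e)$ over the triples $e\in\mathcal L_h$ that have $i$ and $j$ in these positions. Let $\bar A_{ij}=\mathbb E[A_{ij}\mid x_i,x_j]$. Then $|\bar A_{ij}|\le C/n$. Moreover, whp $\|A-\bar A\|\le m^{-1/3}$, and each agent belongs to at most $Cm$ triples of $\mathcal L_h$.*

*Proof.* Given two points of a triple in $\mathcal L_h$, the remaining point lies in a spherical shell of width $\varepsilon$ or, if it is the observer, in a slab of width $C\varepsilon/h$. The slab arises because $\|c-a\|^2-\|b-a\|^2$ is affine in $a$. Either event has probability at most $C\varepsilon$, which gives the bound on $\bar A$.

A given pair is completed by at least $k_0$ agents with probability at most $(Cn\varepsilon)^{k_0}$, and $n\varepsilon=n^{\beta-1}$. We can therefore fix a constant $k_0$ such that, outside an exceptional event of probability $n^{-10}$, no pair in any two positions is completed by more than $k_0$ agents.

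Fix $U\subset\mathcal V$. For $k\in U$, define a matrix $A_k$ as follows. Its $(i,j)$ entry is $\psi(x_e)$ if $i,j\notin U$ and the triple $e$ with $i,j$ in the chosen positions and $k$ in the remaining one lies in $\mathcal L_h$. Otherwise the entry is zero. Let $D_U$ be the largest number of such triples, summed over $k\in U$, in any one row or column.

Condition on the points outside $U$, so that the $A_k$ are independent. The count in a given row or column is a sum over $k$ of independent variables with total mean at most $Cn^2\varepsilon=Cm$. Outside the exceptional event, each is at most $k_0$. Chernoff's inequality for the variables truncated at $k_0$, together with $D_U\le n^2$, gives
$$\mathbb E(D_U-Cm)_+\le n^{-7}.$$
The absolute row sums of $\sum_kA_kA_k^T$ and $\sum_kA_k^TA_k$ are at most $Ck_0D_U$ outside the exceptional event, and at most $Cn^3$ always. Symmetrization and (3) give
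$$\mathbb E\Big\|\sum_{k\in U}(A_k-\mathbb E_kA_k)\Big\|\le C\sqrt{m\log n},$$
where $\mathbb E_k$ integrates over $x_k$.

We finish by the standard decoupling argument (de la Peña and Giné, 1999). Put each agent in $U$ independently with probability $1/2$. Then $k\in U$ and $i,j\notin U$ with probability $1/8$, so
$$m(A-\bar A)=8\,\mathbb E_U\sum_{k\in U}(A_k-\mathbb E_kA_k).$$
Likewise, no agent occupies one of the chosen positions in more than $8\,\mathbb E_UD_U$ triples. Jensen's and Markov's inequalities give both claims, the second after varying the chosen positions. ∎

For $i\neq j$, let $mP_{ij}$ be the number of triples of $\mathcal L_h$ that contain both agents, and let $P_{ii}=0$. The matrix $P$ is symmetric and nonnegative. Lemma 2 with $\psi=1$ shows that whp its row sums are at most $C$ and
$$P=\bar P+Z,\qquad0\le\bar P_{ij}\le C/n,\qquad\|Z\|\le6m^{-1/3}.\tag{6}$$

We also need a geometric fact.

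**(G)** For every $a\in\bar\Omega$ and every unit vector $\omega$, there are $b,c\in\Omega$ such that $a,b,c$ are distinct, $f(a,b,c)=0$, and $\langle g_{ab}-g_{ac},\omega\rangle<0$.

Indeed, some sphere about $a$ meets $\Omega$ in a nonempty relatively open set. Since $d\ge2$, the function $\langle\cdot,\omega\rangle$ is not constant on that set.

**Lemma 3.** *There is $c_0>0$ such that whp, for every agent $i$ and every unit vector $\omega$, at least $c_0m$ triples $e\in\mathcal L_{c_0}$ have observer $i$ and satisfy $\langle\nabla_if_e(x),\omega\rangle\le-c_0$.*

*Proof.* Given $(a,\omega)$, take $b,c$ from (G). Choose a small closed ball $B_c\subset\Omega$ about $c$. Then choose a much smaller ball $B_b\subset\Omega$ about $b$ and a much smaller neighborhood of $(a,\omega)$. On these sets the three points are uniformly separated, and the inner product in (G) is uniformly negative. Moreover, for $a'$ near $a$ and $b'\in B_b$, the set
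$$\{c'\in B_c:\ \varepsilon\le f(a',b',c')\le2\varepsilon\}$$
has measure at least a constant times $\varepsilon$. Finitely many such neighborhoods cover the compact set of pairs $(a,\omega)$.

Fix one neighborhood and an agent $i$. Condition on $x_i$ lying in the corresponding neighborhood of $a$, and split the other agents into two halves. Except with probability $n^{-9}$, a positive proportion of the first half lies in $B_b$, and no interval of length $\varepsilon$ contains more than a constant number of the distances from $x_i$ to that half. The last claim holds because these distances are independent with bounded density and $n\varepsilon=n^{\beta-1}$.

Now condition also on the first half. Count the triples $(i,j,k)$ of the list with $j$ in the first half, $k$ in the second, $x_j\in B_b$ and $x_k\in B_c$. This count is a sum over $k$ of independent, uniformly bounded variables, with total mean at least a constant times $m$. Chernoff's inequality and a union bound finish the proof. ∎

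### 4.2 An Error Bound

The next proposition bounds the excess displacement of all agents by the total violation of the linearized constraints. Its constant does not depend on $n$.

**Proposition 1.** *There are $h\in(0,c_0]$ and $C_0$ such that whp, for all $v\perp\mathcal T(x)$ and all $\sigma\ge0$,*
$$m\sum_i(\|v_i\|-C_0\sigma)_+\le C_0\sum_{e\in\mathcal L_h}(-\ell_e(v)-\sigma)_+ .\tag{7}$$

*Proof.* Write $z_i=\|v_i\|$, $\bar z=\frac1n\sum_iz_i$, and $\gamma_e=(-\ell_e(v)-\sigma)_+$.

*Step 1: a pointwise bound.* Apply Lemma 3 with $\omega=v_i/z_i$. Each triple it provides satisfies $\ell_e(v)\le-c_0z_i+z_j+z_k$, and hence $c_0z_i\le\sigma+\gamma_e+z_j+z_k$. Summing over these triples gives, entrywise,
$$z\le C(\sigma\mathbf 1+\hat\gamma+Pz).$$
Here $P$ is formed from $\mathcal L_{c_0}$, and $m\hat\gamma_i$ is the sum of $\gamma_e$ over the triples of $\mathcal L_{c_0}$ with observer $i$.

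We have
$$P^\nu=Z^\nu+\sum_{a+b=\nu-1}P^a\bar PZ^b .$$
The matrices $P$ and $Z$ have bounded absolute row and column sums, and $\|Z^\nu\|\le C/n$ by (6). So all entries of $P^\nu$ are at most $C/n$. Iterating the inequality for $z$ a total of $\nu$ times gives
$$z_i\le C_1(\sigma+\bar z)+\tilde\gamma_i,\qquad\tilde\gamma_i\ge0,\qquad\sum_i\tilde\gamma_i\le\frac{C_1}m\sum_{e\in\mathcal L_{c_0}}\gamma_e .\tag{8}$$

*Step 2: the mean.* We claim that for some $h\in(0,c_0]$ and $C_2$, whp every $v\perp\mathcal T(x)$ satisfies
$$\bar z\le\frac{C_2}{mn}\sum_{e\in\mathcal L_h}(-\ell_e(v))_+ .\tag{9}$$
Suppose this fails for every pair $(h,C_2)=(1/l,l)$ with $l$ large. Countably many events that each hold whp can all be made to hold eventually along a diagonal sequence. We thus obtain a deterministic sequence of targets, with $n\to\infty$, and vectors $v\perp\mathcal T(x)$ such that:

- the empirical measure of $x$ tends weakly to $\mu$;
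- (8) holds, and the conclusions of Lemma 2 hold eventually for each $h=1/l$ and each $\psi$ in a prescribed countable family;
- $\bar z=1$, and $\frac1{mn}\sum_{e\in\mathcal L_h}(-\ell_e(v))_+\to0$ for each fixed $h>0$.

By (8) with $\sigma=0$, truncating every $v_i$ to norm at most $C_1$ changes $v$ by $o(1)$ in mean. Each agent lies in at most $Cm$ triples of $\mathcal L_h$, so the last limit is preserved. We may therefore assume that $v$ is bounded, that $\bar z\to1$, and that $\frac1n\langle v,\xi(x)\rangle\to0$ for each infinitesimal similarity $\xi$.

*(a) Averaging.* Let $\mathcal D$ be the set of triples of distinct points in $\bar\Omega\times\Omega\times\Omega$. For continuous $\psi$ with compact support in $\mathcal D$, put $\psi^*(a,b,c)=\psi(a,c,b)$ and
$$K_\psi(a,b)=\int_{\|c-a\|=\|b-a\|}\psi(a,b,c)\rho(c)\,dS(c),$$
where $dS$ is surface measure. This kernel is continuous on $\bar\Omega^2$.

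For the first two positions, polar coordinates about $x_i$ give $n\bar A_{ij}=K_\psi(x_i,x_j)+o(1)$ uniformly. By Lemma 2, for bounded scalars $\theta_j$,
$$\frac1m\sum_{j,k:\,e=(i,j,k)\in\mathcal L_0}\psi(x_e)\theta_j=\frac1n\sum_jK_\psi(x_i,x_j)\theta_j+o(1)\tag{10}$$
in mean square over $i$. The same holds with $\theta_k$ on the left and $K_{\psi^*}$ on the right. We take the countable family to be uniformly dense among the functions supported in each member of a compact exhaustion of $\mathcal D$. The bound $Cm$ on the number of triples per agent then extends (10) to every such $\psi$.

*(b) The constraints become two-sided.* Choose continuous cutoffs $\chi_1\le\chi_2\le\cdots$ with compact support in $\mathcal D$, satisfying $\chi_l\ge0$ and $\chi_l^*=\chi_l$, and eventually positive at each point of $\mathcal D$. Let $\chi$ be one of them, and write $[X]=\frac1{mn}\sum_{e\in\mathcal L_0}\chi(x_e)X_e$. We have
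$$\ell_e(v)=\langle g_{ik},v_k-v_i\rangle-\langle g_{ij},v_j-v_i\rangle .$$
By (10) and $\chi^*=\chi$, the two terms have the same average up to $o(1)$. So $[\ell(v)]\to0$. Since also $[(-\ell(v))_+]\to0$, we conclude that
$$[\,|\ell(v)|\,]\to0.\tag{11}$$

*(c) The vector $v$ is close to a continuous field.* Put $q=g_{ab}-g_{ac}$, and define the continuous matrix function
$$M(a)=\int K_{\chi qq^T}(a,b)\,d\mu(b).$$
By (G) and compactness, we can fix $\chi=\chi_l$ such that $M$ is positive definite throughout $\bar\Omega$.

Multiply $\ell_e(v)$ by $\chi(x_e)q(x_e)/m$, and sum over the triples with observer $i$. By (11), the result is $o(1)$ in mean over $i$. By (10), this says that
$$M(x_i)v_i=\frac1n\sum_j\mathcal K(x_i,x_j)v_j+o(1)\quad\text{in mean},$$
where $\mathcal K$ is a fixed continuous matrix kernel. The functions $a\mapsto\frac1n\sum_j\mathcal K(a,x_j)v_j$ are uniformly bounded and equicontinuous. By the Arzelà–Ascoli theorem, along a subsequence there is a continuous $w:\bar\Omega\to\mathbb R^d$ with
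$$\frac1n\sum_i\|v_i-w(x_i)\|\to0 .$$

*(d) The field vanishes.* The bound on the number of triples per agent shows that (11) holds, for every cutoff $\chi_l$, with $v_i$ replaced by $w(x_i)$. Apply (10) with $\theta=1$ and
$$\psi=\chi_l\,\big|\langle g_{ac},w(c)-w(a)\rangle-\langle g_{ab},w(b)-w(a)\rangle\big| .$$
This gives $\iint K_\psi\,d\mu\,d\mu=0$. Since $\rho>0$, it follows that
$$\langle b-a,w(b)-w(a)\rangle=\langle c-a,w(c)-w(a)\rangle\tag{12}$$
whenever $a,b,c\in\Omega$ and $\|b-a\|=\|c-a\|$.

Equation (12) is linear and translation invariant. On a ball compactly contained in $\Omega$, it therefore also holds for mollifications of $w$, so we first treat smooth $w$. Letting $b,c\to a$ shows that $\omega^TDw(a)\omega$ has one value $\alpha(a)$ for all unit vectors $\omega$. For $b=a+s\omega$, the left side of (12) is then $s\int_0^s\alpha(a+s'\omega)\,ds'$. Comparing $\omega$ with $-\omega$ gives $\nabla\alpha=0$. Hence $w(a)-\alpha a$ preserves all distances to first order, and $w$ is an infinitesimal similarity on the ball.

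This conclusion passes to uniform limits, and extends to $\Omega$ by connectedness. Then
$$\int\|w\|^2d\mu=\lim\frac1n\sum_i\langle v_i,w(x_i)\rangle=0 .$$
So $w=0$, contradicting $\bar z\to1$. This proves (9).

*Step 3.* Since $|\mathcal L_h|\le Cmn$, inequality (9) gives $\bar z\le C\sigma+\frac{C_2}{mn}\sum_{e\in\mathcal L_h}\gamma_e$. Substitute this into (8), move the multiple of $\sigma$ to the left, and sum the positive parts over $i$. This gives (7). ∎

From now on $\mathcal L=\mathcal L_h$ with this $h$, and $K=3C_0$. For a displacement $v$ with $z_i=\|v_i\|$, define
$$H=\sum_i(z_i-K\varepsilon)_+,\qquad\phi_e=(-f_e(x+v))_+,\qquad z_e=\max_{l\in e}z_l .$$
Thus $H$ is the total displacement in excess of $K\varepsilon$, and $\phi_e$ is the violation of the constraint $e$. By Lemma 2,
$$\sum_{e\in\mathcal L}(z_e-K\varepsilon)_+\le CmH.\tag{13}$$
If $\|v\|_\infty\le h/4$, Taylor's formula gives
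$$f_e(x+v)=f_e(x)+\ell_e(v)+O(z_e^2).\tag{14}$$

**Lemma 4.** *For every sufficiently small constant $r_1>0$, whp every $v\perp\mathcal T(x)$ with $\|v\|_\infty\le r_1$ satisfies*
$$mH\le2C_0\sum_{e\in\mathcal L}\phi_e.\tag{15}$$

*Proof.* By (14), for small $r_1$,
$$-\ell_e(v)\le2\varepsilon+\phi_e+Cr_1z_e\le3\varepsilon+\phi_e+Cr_1(z_e-K\varepsilon)_+ .$$
Inequality (7) with $\sigma=3\varepsilon$, together with (13), gives $mH\le C_0\sum_e\phi_e+Cr_1mH$. Absorb the last term. ∎

### 4.3 Convergence from a Neighborhood Independent of $n$

**Theorem 3.** *Let $x$ be a random target as above, and let $\beta\in(0,1)$. There are constants $h,\delta,r,C>0$, depending only on $\Omega,\rho,\beta$, such that whp the law (4) with the list $\mathcal L_h$ has the following properties.*

- *i) Each agent takes part in at most $Cn^\beta$ constraints.*
- *ii) For all $\delta$-admissible sensors, every solution with $\operatorname{err}(p(0))<r$ has finite length and converges to a configuration $p(\infty)$ with*
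$$\operatorname{err}(p(\infty))\le Cn^{\beta-2}.$$
- *iii) Along such a solution, the diameter of the formation changes by a factor of at most $n^\beta$.*

*Proof.* Part i) is Lemma 2. Let $r_1\le\min(1,h/4)$ and $\delta$ be small constants, and put $\eta=\delta+r_1$. The constants $c,C$ below do not depend on $\delta$ or $r_1$. We take $n$ large enough that $\varepsilon\le r_1$, and write $\Sigma=\sum_es_e\le Cmn$.

*Step 1: a moving frame.* Translate $x$ so that its centroid is zero. Whp $\Gamma=\frac1n\sum_ix_ix_i^T\succeq cI$. If $\Phi=\frac1n\sum_ip_ix_i^T$ has positive determinant, its polar decomposition gives a representation
$$p_i=\lambda R(x_i+v_i)+\bar p,\qquad v\perp\mathcal T(x),$$
that is smooth in $p$, where $\bar p$ is the centroid of $p$. Indeed, the orthogonality says that $v$ has mean zero and that $\frac1n\sum_iv_ix_i^T$ is symmetric with trace zero. Initially $\|v\|_\infty\le r_0:=Cr$.

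We work on the maximal time interval on which this representation holds with $\|v\|_\infty<r_1$. Use the time $d\tau=dt/\lambda$, and denote $d/d\tau$ by a prime. Then (5) becomes
$$v'=\sum_es_e\big(\nabla f_e(x)+\tilde\Delta_e\big)-\xi(x+v).\tag{16}$$
Here $\tilde\Delta_e$ is supported on $e$ with $\|\tilde\Delta_e\|_\infty\le C\eta$, and $\xi$ is an infinitesimal similarity with scaling rate $\alpha=(\log\lambda)'$.

Pair (16) with $\xi(x)$, and use $v'\perp\mathcal T(x)$ and (2). Let $|\xi|$ be the norm of the coefficients of $\xi$. For small $r_1$ we have $\langle\xi(x+v),\xi(x)\rangle\ge cn|\xi|^2$, so
$$|\xi|\le C\eta\,\Sigma/n\le C\eta m.\tag{17}$$

*Step 2: the mean square error decreases.* Let $W=\frac1{2n}\|v\|^2$. Since $v\perp\xi(x)$, equation (16) gives
$$nW'\le\sum_es_e\big(\ell_e(v)+C\eta z_e\big)-\alpha\|v\|^2 .$$
If $s_e>0$, then $f_e(x+v)=-\phi_e$, so (14) gives $\ell_e(v)\le-\phi_e-\varepsilon+C\eta z_e$. Also $s_e\phi_e=\phi_e$ for every $e$. By (17) and $z_i\le1$,
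$$|\alpha|\,\|v\|^2\le C\eta\,\Sigma\,\bar z\le C\eta\,\Sigma\,(K\varepsilon+H/n).$$
Combining these with (13), and then using (15) with $\eta$ small,
$$nW'\le-\sum_e\phi_e-\varepsilon\Sigma+C\eta(\varepsilon\Sigma+mH)\le-cmH-\tfrac12\varepsilon\Sigma .$$
Now $mH\ge c\Sigma H/n$ and $H/n+K\varepsilon\ge\bar z\ge W$. Therefore
$$W'\le-c\,(\Sigma/n)(W+\varepsilon).\tag{18}$$
In particular, $\bar z\le\sqrt{2W}\le r_0$ throughout. Dividing (18) by $W+\varepsilon$ and integrating gives
$$\int(\Sigma/n)\,d\tau\le C\log n.\tag{19}$$

*Step 3: a differential inequality for each agent.* Inequality (18) alone would allow a single agent to leave the neighborhood, so we now control each $z_i$. For $e\ni i$, let $z_e^i$ be the sum of $z$ over the other two agents of $e$.

If $s_e>0$, then $\ell_e(v)\le C\eta z_e$. Hence every $e\ni i$ satisfies
$$s_e\langle\nabla_if_e(x),v_i\rangle\le Cz_e^i+C\eta z_i .$$
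If $z_i>0$, Lemma 3 gives at least $c_0m$ triples with $\langle\nabla_if_e(x),v_i\rangle\le-c_0z_i$. For these we have the stronger bound
$$s_e\langle\nabla_if_e(x),v_i\rangle\le-c_0z_i+2\varepsilon+Cz_e^i+C\eta z_i .$$
This is clear if $s_e=1$. If $s_e<1$, then $f_e(x+v)\ge0$. So the right side is nonnegative by (14), while the left side is nonpositive.

Sum over $e\ni i$ and use (16) and (17). For small $\eta$,
$$\tfrac12(z_i^2)'\le c_1m\big(C_3(\varepsilon+(Pz)_i)-z_i\big),\tag{20}$$
where $P$ is formed from $\mathcal L$.

*Step 4: no agent escapes.* For $\theta\ge r_0$, put
$$y=(z-\theta)_+,\qquad Y(\theta)=\sup_\tau\|y(\tau)\| .$$
By (6) and $\bar z\le r_0$, we have $(Pz)_i\le C\theta+|(Zy)_i|$. For large $n$ we also have $\varepsilon\le r_0$. So there is a constant $\Lambda\ge1$, independent of $\theta$, $r_0$ and $\eta$, such that (20) implies
$$\tfrac12(z_i^2)'\le c_1m\big(C_3|(Zy)_i|-(z_i-\Lambda\theta)\big).$$
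Define
$$\tilde y=(z-\Lambda\theta)_+,\qquad\mathcal E=\sum_i\int_0^{z_i}s\,(s-\Lambda\theta)_+\,ds .$$
Then $\mathcal E(0)=0$ and $\frac\theta2\|\tilde y\|^2\le\mathcal E\le\frac12\|\tilde y\|^2$. With $b=C_3\|Z\|\,Y(\theta)$,
$$\mathcal E'=\sum_i\tilde y_i\,\tfrac12(z_i^2)'\le c_1m\,\|\tilde y\|\,(b-\|\tilde y\|).$$
Thus $\mathcal E$ cannot increase while it exceeds $b^2/2$, so $\mathcal E\le b^2/2$ throughout. It follows that
$$Y(\Lambda\theta)\le Cr_0^{-1/2}m^{-1/3}\,Y(\theta).$$
Start from $Y(r_0)\le\sqrt n$ and iterate $\nu$ times. Since $m^{-\nu/3}\le1/n$, we get $Y(\Lambda^\nu r_0)=o(1)$. Choose $r$ so that $\Lambda^\nu r_0\le r_1/4$. Then $\|v\|_\infty\le r_1/2$ throughout, for large $n$.

*Step 5: conclusion.* By (17) and (19), the total variation of $\log\lambda$ is at most $C\eta\log n$, which is at most $\frac\beta2\log n$ for small $\eta$. Together with Step 4, this shows that the maximal interval is $[0,\infty)$ in both time variables, and it proves iii).

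Since $\|\dot p\|\le C\Sigma$, inequality (19) shows that the path has finite length. So $p$ and $v$ converge. If some $\phi_e$ were positive at the limit, then $s_e=1$ from some time on, contradicting (19). Hence all $\phi_e$ vanish at the limit. Lemma 4 then gives $H=0$, that is, $\|v(\infty)\|_\infty\le K\varepsilon$. ∎

### 4.4 Exact Shapes Nearby, and Optimality

**Theorem 4.** *Let $x$ be a random target as above. Fix $\beta\in(0,1)$, $\gamma>0$ and $\delta>0$. Whp the following hold.*

- *i) There is an infinitesimally mirror rigid $q$ with $\|q-x\|_\infty\le Cn^{\beta-2}$. In particular, $q$ can be held exactly with $O(n)$ links.*
- *ii) No $q$ with $\operatorname{err}(q)\le n^{-2-\gamma}$ can be held exactly.*
- *iii) Suppose a controller has a rest configuration $p$ with $\operatorname{err}(p)\le n^{-2-\gamma}$. Then, for some $\delta$-admissible sensors, it has a constant solution $q$ with $n^{-2-\gamma}<\operatorname{err}(q)\le n^{-2}$.*

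*Proof.* i) Consider the nonempty compact set
$$\mathcal P=\{v\perp\mathcal T(x):\ \|v\|_\infty\le r_1,\ \ f_e(x+v)\ge0\text{ for all }e\in\mathcal L\}.$$
By Lemma 4, $\|v\|_\infty\le K\varepsilon$ on $\mathcal P$. Let $v$ maximize $\|v\|$ on $\mathcal P$, and put $q=x+v$. The points of $q$ span $\mathbb R^d$ affinely, and whp they are distinct because $n^2\varepsilon^d\to0$. Call $e\in\mathcal L$ *active* if $f_e(q)=0$. The active triples are mirror relations of $q$.

Suppose their gradients have a common null vector outside $\mathcal T(q)$. The space $\mathcal T(q)$ is complementary to $\mathcal T(x)^\perp$, and by (2) it lies in the common kernel. So there is a unit null vector $w\perp\mathcal T(x)$. Choose its sign so that $\langle v,w\rangle\ge0$, and consider
$$v(s)=(1-Bs^2)v+sw,\qquad B=C_4/\varepsilon,\qquad s\downarrow0 .$$
For active $e$, Taylor's formula at $q$ gives
$$\langle\nabla f_e(q),v\rangle=-f_e(x)+O(\varepsilon^2)\le-\varepsilon/2 .$$
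Hence $f_e(x+v(s))\ge(C_4/2-C)s^2$ for small $s$, with $C$ independent of $C_4$. This is positive if the constant $C_4$ is large. Inactive constraints stay positive, so $v(s)\in\mathcal P$.

However,
$$\|v(s)\|^2\ge\|v\|^2+s^2(1-2B\|v\|^2),\qquad B\|v\|^2\le C_4K^2n\varepsilon\to0 .$$
This contradicts maximality. So $q$ is infinitesimally mirror rigid, and Theorem 1 applies.

ii) We follow the observation of Ellenberg and Jain (2019). Put $s=n^{-2-\gamma/2}$. Each $f_e(x)$ has a bounded density, and fewer than $3n^2$ triples contain agent 1. So whp $|f_e(x)|>s$ for all of these triples.

Normalize $q$ by a similarity so that $\|q-x\|_\infty\le2n^{-2-\gamma}$. Then no mirror relation of $q$ involves agent 1. That agent can move while the others stay fixed, so $q$ is not mirror rigid. Theorem 1 gives the claim.

iii) Normalize $p$ in the same way, and obtain $q$ by moving agent 1 a distance $s/8$. No comparison changes. Whp agent 1 is at distance at least $1/n$ from all other target points, so all directions change by $o(1)$. These two properties survive undoing the normalization, so Lemma 1 makes $q$ a constant solution.

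Clearly $\operatorname{err}(q)\le n^{-2}$. Suppose that $\operatorname{err}(q)\le n^{-2-\gamma}$. Then some similarity $S$ has $\|Sq-x\|_\infty\le2n^{-2-\gamma}$. The affine map $S-\mathrm{id}$ is $O(n^{-2-\gamma})$ at the points $p_2,\dots,p_n$, whose covariance is bounded below. It is therefore $O(n^{-2-\gamma})$ at $q_1$ as well. This gives $s/8=\|q_1-p_1\|=O(n^{-2-\gamma})$, a contradiction. ∎

## 5. Conclusion

Reflection constraints need no calibration, and they are the only equalities that a formation at rest can check with an uncalibrated range sensor. They hold the regular convex polytopes with odd faces exactly. They also hold a large random formation, which has no symmetry at all, to a precision $n^{-2+\beta}$ for any $\beta\in(0,1)$, with tolerances on the initial error and the direction error that do not depend on $n$. The exponent $2$ is optimal for formations held at rest.

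The results have the following limits. Convergence is local, and the constants in Theorem 3 come from a compactness argument and are not explicit. The tolerances for the exact shape in Theorem 4 i) may depend on that shape. Theorem 1 leaves open the shapes that are mirror rigid but not infinitesimally so. Comparisons are assumed free of noise, and collisions are not modeled. Global convergence, noisy comparisons, and laws without communication are natural next questions.
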